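\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\ee}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\veps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bv}{\boldsymbol{v}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title{Comparing Noise Schedules for DP-SGD Using Majorisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private stochastic gradient descent (DP-SGD) is often run with a noise level that changes from step to step. Numerical accountants evaluate the tight $(\veps,\delta)$-guarantee of a given schedule, but they do not tell which schedule is best. We show that for the Poisson subsampled Gaussian mechanism the tight $\delta(\veps)$ is a Schur-convex function of the noise variances, as long as these are at least $1/8$. In this range constant noise is therefore the most private way to spend a given total variance. This holds for every $\veps$, every sampling rate and every number of steps, and choosing the noise adaptively does not help. The statement becomes false if $1/8$ is replaced by $1/16$. The proof rests on an identity for the convolution of two privacy loss distributions. We extend the result, with a larger threshold, to other pairs of Gaussian mixtures, and derive a second order accurate rounding rule for the accounting of varying mechanisms.
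\end{abstract}

\section{Introduction}

Machine learning models with differential privacy (DP)~\cite{dwork} are usually trained with DP-SGD~\cite{abadi}, whose steps are subsampled Gaussian mechanisms. The tight guarantee of a training run is determined by a convolution of privacy loss distributions (PLDs)~\cite{sommer}. Koskela, J\"alk\"o and Honkela~\cite{kjh} evaluated this convolution with the fast Fourier transform (FFT) and pointed out that each step may have its own noise level $\sigma_i$. Later work made the accounting of varying mechanisms rigorous and fast~\cite{kh,gopi,ghazi}.

An accountant evaluates one schedule at a time. We ask how schedules compare: \emph{can a varying schedule be more private than constant noise with the same total variance $\sum_i\sigma_i^2$?} The total variance is the quantity through which the noise enters the standard convergence bounds for SGD with a constant step size.

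Without subsampling the answer is no. The guarantee then depends only on $\sum_i\sigma_i^{-2}$~\cite{gdp}, and schedules have been optimised under this additive cost in~\cite{hong,biccari}. With subsampling, schedules have been designed using the central limit approximation, which depends on $\sum_i(\ee^{1/\sigma_i^2}-1)$~\cite{bu,du}. This expression is convex in the variances, and so is the formula for R\'enyi DP (RDP) of integer order~\cite{mtz}. Neither fact settles the question for the tight guarantee. An ordering of RDP curves does not imply an ordering of $(\veps,\delta)$-curves~\cite{zdw}, and the curves of different DP-SGD configurations often cross~\cite{kaissis}.

We prove that the curves of two schedules do not cross when one schedule is obtained from the other by evening out the variances, provided that all $\sigma_i\ge 1/\sqrt8\approx0.354$. In particular,
$$
\delta(\veps;\bar\sigma^2,\dots,\bar\sigma^2)\le\delta(\veps;\sigma_1^2,\dots,\sigma_k^2),
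\qquad \bar\sigma^2=\frac1k\sum_{i=1}^k\sigma_i^2,
$$
for all $\veps$, all $k$ and all sampling rates (Thm.~\ref{thm:main}). Although the two formulas above are convex at every noise level, the restriction on $\sigma_i$ cannot be dropped: the inequality fails near $\sigma=1/4$ (Thm.~\ref{thm:fail}). To our knowledge, optimality of constant noise for the tight guarantee under subsampling was not known even for two steps.

The closest analytic result we know of is due to Wibisono and Jog~\cite{wj}, who showed that the mutual information of a Gaussian channel with bounded input is convex in the noise variance above a threshold. That result concerns one additive functional, whereas our comparison holds for all hockey-stick divergences of a product. Majorisation has been applied to the moments accountant across the coordinates of a gradient~\cite{plrvo}. The best choice of the sampling scheme, in the limits of small and large noise, is studied in~\cite{dongozgur}.

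Our method also covers the other pairs of Gaussian mixtures considered in~\cite{kjh}, at higher noise levels. As an application, we reduce the number of FFTs needed to certify a varying schedule up to a factor $1+\gamma$ in the noise from order $\gamma^{-1}$ to order $\gamma^{-1/2}$, ignoring logarithmic factors.

\section{Differential Privacy}

For densities $P$ and $Q$ and for $\veps\in\mathbb R$, let
$$
\delta_{P/Q}(\veps)=\int\max\{P-\ee^{\veps}Q,0\}.
$$
A mechanism is $(\veps,\delta)$-DP if $\delta_{P/Q}(\veps)\le\delta$ whenever $P$ and $Q$ are its output densities on neighbouring datasets. We write $\sim_R$ for the remove/add relation and $\sim_S$ for the substitution relation. Two identities follow from the definition:
\begin{align}
\delta_{Q/P}(\veps)&=1-\ee^\veps+\ee^\veps\delta_{P/Q}(-\veps),\label{eq:dual}\\
\delta_{P\times P'/Q\times Q'}(\veps)&=\E_{t\sim P}\Big[\delta_{P'/Q'}\Big(\veps-\log\frac{P(t)}{Q(t)}\Big)\Big].\label{eq:chain}
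\end{align}
In \eqref{eq:chain} the pair $(P',Q')$ may depend on $t$. Hence an inequality between two curves that holds for all \emph{real} $\veps$ is preserved when the direction is reversed, and when the same mechanisms are composed with both sides.

\section{Privacy loss distribution}\label{sec:pld}

We write $v=\sigma^2$ and $\tau=1/v$ throughout. Proofs that are omitted from the main text are given in the Appendix.

\begin{defn}\label{def:pair}
Let $U\in[0,D]$ and $V\in[-D,0]$ be independent random variables with finitely many values, not both identically zero. The separated pair with radius $D$ and variance $v$ consists of the densities $f_X$ of $U+\mathcal N(0,v)$ and $f_Y$ of $V+\mathcal N(0,v)$.
\end{defn}

The privacy loss function is $\cL=\log(f_X/f_Y)$. Its derivative $a=\cL'$ is positive, and its range does not depend on $v$ (Sec.~\ref{app:formulas}). The PLD has the density
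$$
\omega_v(s)=\frac{f_X(t)}{a(t)},\qquad t=\cL^{-1}(s),
$$
and $\omega_v=0$ outside the range of $\cL$. We regard functions of $t$ as functions of $s$ by the same substitution.

A \emph{schedule} is a vector $\bv=(v_1,\dots,v_k)$ of variances. Let $\delta_{X/Y}(\veps;\bv)$ and $\delta_{Y/X}(\veps;\bv)$ be the two curves of the product of the corresponding $k$ pairs, and put
$$
\delta(\veps;\bv)=\max\{\delta_{X/Y}(\veps;\bv),\delta_{Y/X}(\veps;\bv)\}.
$$
The effect of the variance on a single step is given by a version of de~Bruijn's identity.

\begin{lem}\label{lem:derivative}
For all $\veps\in\mathbb R$, $\ \partial_v\delta_{X/Y}(\veps;v)=-\frac12(a^2\omega_v)(\veps)$. Both curves of a schedule are continuously differentiable and nonincreasing in the variances.
\end{lem}

\section{Majorisation}

A \emph{transfer} moves two entries of a vector closer to each other and keeps their sum fixed. We write $\bv'\prec\bv$ if $\bv'$ is obtained from $\bv$ by finitely many transfers and a permutation. Equivalently, the two vectors have the same sum and, for each $j$, the sum of the $j$ largest entries of $\bv'$ is at most that of $\bv$~\cite{moa}. A function $F$ is \emph{Schur-convex} if $\bv'\prec\bv$ implies $F(\bv')\le F(\bv)$.

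If $\bar v$ is the mean of the entries of $\bv$, then the constant vector satisfies $\bar v\mathbf 1\prec\bv$. A transfer never decreases the smallest entry.

\section{Description of the method}\label{sec:method}

\subsection{Reduction to two steps}

By \eqref{eq:chain} it is enough to study one transfer in a composition of two steps. Fix $\veps$ and let $v_1=v-h$ and $v_2=v+h$, where $h\ge0$. Define
$$
\langle g\rangle=\int g\;\omega_{v_1}(s)\,\omega_{v_2}(\veps-s)\dd s .
$$
Inside the bracket, the index $1$ means evaluation at variance $v_1$ and loss $s$, and the index $2$ means evaluation at variance $v_2$ and loss $\veps-s$. Lemma~\ref{lem:derivative} and \eqref{eq:chain} give
\begin{equation}\label{eq:H}
\frac{\rm d}{{\rm d}h}\,\delta_{X/Y}(\veps;v-h,v+h)=\frac12H(h),\qquad H(h)=\langle a_1^2-a_2^2\rangle .
\end{equation}
We want to show that $H(h)\ge0$. The integrand in general takes both signs. However, $H(0)=0$ by symmetry, so we look for a differential inequality.

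\subsection{An identity for the convolution}

Let $\cW=f_X'f_Y-f_Xf_Y'$ be the Wronskian of the pair, and define
\begin{equation}\label{eq:defs}
b=\frac{a'}{a},\qquad x=-\frac{\cW'}{2\cW},\qquad w=\frac12\big(x^2-\partial_v\log\cW\big).
\end{equation}
Here primes are derivatives in $t$, and $\partial_v$ is taken at fixed $t$.

\begin{lem}\label{lem:identity}
Let $z=(x_1-x_2)/2$. Then ${\rm d}H/{\rm d}h=\langle\Gamma\rangle$, where
\begin{equation}\label{eq:Gamma}
\begin{aligned}
\Gamma={}&2z^2(a_1+a_2)^2-z(a_1-a_2)(a_2b_1+a_1b_2)\\
&+\tfrac12(x_1'+x_2')(a_1-a_2)^2+(w_1-w_2)(a_1^2-a_2^2).
\end{aligned}
\end{equation}
\end{lem}

Direct differentiation of $H$ produces the term $(a_1^2-a_2^2)(x_1^2-x_2^2)$. For Poisson subsampling this term is negative when $x_1=x_2$ fails, the variances are equal and $x_1+x_2<0$, and no lower bound on the noise controls it pointwise. An integration by parts removes the factor $x_1+x_2$ and leaves \eqref{eq:Gamma}, whose first three terms are a quadratic form in $z$ and $a_1-a_2$.

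\subsection{A pointwise criterion}

\begin{lem}\label{lem:criterion}
Suppose that there is a continuous function $c=c(v_1,v_2)$ such that $\Gamma\ge c\,(a_1^2-a_2^2)$ for all $v_2\ge v_1\ge v_0$ and all outputs $t_1,t_2$. Then $\delta_{X/Y}(\veps;\cdot)$ and $\delta_{Y/X}(\veps;\cdot)$ are Schur-convex on $[v_0,\infty)^k$ for every $k$ and every $\veps\in\mathbb R$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:identity}, the function $H(h)\exp(-\int_0^hc)$ is nondecreasing on $[0,v-v_0]$. It vanishes at $0$, so $H\ge0$. By \eqref{eq:H}, a transfer does not increase the two-step curve at any real $\veps$. Now apply \eqref{eq:chain} and \eqref{eq:dual}.
\end{proof}

\section{Subsampled Gaussian mechanism}\label{sec:sgm}

\subsection{Poisson subsampling with the relation $\sim_R$}\label{sec:poisson}

Let $0<q<1$ be the sampling rate, $U\sim\mathrm{Bernoulli}(q)$ and $V=0$. Then $\delta(\veps;\bv)$ is the tight worst-case guarantee of DP-SGD with noise multipliers $\sqrt{v_i}$ when all iterates are released~\cite{kjh,zdw}. In this case
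\begin{equation}\label{eq:poisson}
x=\tau\big(t-\tfrac12\big),\quad \cL=\log(1-q+q\ee^x),\quad a=\tau p,\quad b=\tau(1-p),\quad w=\tau-\frac{\tau^2}8,
\end{equation}
where $p=q\ee^x/(1-q+q\ee^x)$ is the posterior probability that the record was sampled. As $w$ does not depend on $t$, the last term of \eqref{eq:Gamma} can be absorbed into $c$. What remains is an elementary inequality for the hyperbolic tangent, and we obtain our main result.

\begin{thm}\label{thm:main}
Consider Poisson subsampling with any rate $0<q<1$. Let $\bv'\prec\bv$ be schedules in $[\frac18,\infty)^k$. Then, for all $\veps\in\mathbb R$,
$$
\delta_{X/Y}(\veps;\bv')\le\delta_{X/Y}(\veps;\bv)\qquad\text{and}\qquad
\delta_{Y/X}(\veps;\bv')\le\delta_{Y/X}(\veps;\bv).
$$
If $\bv'$ is not a permutation of $\bv$, then $\delta(\veps;\bv')<\delta(\veps;\bv)$ for all $\veps\ge0$. In particular, among the schedules in $[\frac18,\infty)^k$ with a given total variance, the constant schedule is the unique minimiser of $\delta(\veps;\cdot)$.
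\end{thm}

By \eqref{eq:chain}, the two inequalities also apply to any group of steps with a common sampling rate inside a longer composition. They extend to noise levels that react to earlier outputs.

\begin{cor}\label{cor:adaptive}
Let each $v_i$ be a measurable function of the earlier outputs and of public randomness that is independent of the data. Suppose that $v_i\ge\frac18$ and $\sum_{i=1}^k v_i\le k\bar v$ on every path. Then both curves of the transcript are, at every $\veps$, at least those of the constant schedule $\bar v\mathbf 1$.
\end{cor}

\begin{proof}
Condition on the public randomness and use induction on $k$. The case $k=1$ is Lemma~\ref{lem:derivative}. For $k>1$ the variance $v_1$ is fixed, and given the first output the other steps form an adaptive schedule with budget $k\bar v-v_1$. By \eqref{eq:chain} and the induction hypothesis, the curves are at least those of $(v_1,v^*,\dots,v^*)$, where $v^*=(k\bar v-v_1)/(k-1)\ge\frac18$. Thm.~\ref{thm:main} applies to this schedule.
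\end{proof}

\begin{cor}
For every real order $\alpha>1$, the R\'enyi divergences $D_\alpha(f_X\|f_Y)$ and $D_\alpha(f_Y\|f_X)$ are convex functions of $v\in[\frac18,\infty)$.
\end{cor}

\begin{proof}
Fubini's theorem gives
\begin{equation}\label{eq:renyi}
\int P^\alpha Q^{1-\alpha}=\alpha(\alpha-1)\int_{\mathbb R}\ee^{(\alpha-1)\veps}\delta_{P/Q}(\veps)\dd\veps .
\end{equation}
R\'enyi divergences are additive over products, so Thm.~\ref{thm:main} with $k=2$ shows that they are midpoint convex in $v$. They are also continuous.
\end{proof}

\subsection{Other pairs of Gaussian mixtures}

For a general separated pair $w$ depends on $t$. Its variation is of order $\tau^2$, so the quadratic form in \eqref{eq:Gamma} dominates it when the noise is large enough.

\begin{thm}\label{thm:mixture}
For every separated pair with radius $D$, every $k$ and every $\veps\in\mathbb R$, the functions $\delta_{X/Y}(\veps;\cdot)$ and $\delta_{Y/X}(\veps;\cdot)$ are Schur-convex on $[4D^2,\infty)^k$.
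\end{thm}

We have not optimised the constant. If $U$ and $-V$ are $\mathrm{Bernoulli}(q)$, we get the pair used in \cite[Sec.~6.2]{kjh} for the relation $\sim_S$, and the condition is $\sigma_i\ge2$. Binomial $U$ and $-V$ give the pair used in \cite[Sec.~6.3]{kjh} for sampling with replacement. There $D$ is the batch size, so the condition is restrictive. Thm.~\ref{thm:mixture} is a statement about these pairs; for fixed batch sizes they need not describe the worst-case datasets~\cite{lebeda}.

\section{Sharpness of the results}\label{sec:sharp}

In the rest of the main text we consider the pair of Sec.~\ref{sec:poisson}.

\subsection{The noise threshold}

\begin{thm}\label{thm:fail}
For every sufficiently small $q$ there are $v_1,v_2>\frac1{16}$ such that
$$
\delta(\veps;v_1,v_2)<\delta\Big(\veps;\frac{v_1+v_2}2,\frac{v_1+v_2}2\Big)
$$
for all sufficiently small $\veps\ge0$.
\end{thm}

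The smallest noise multiplier above which Thm.~\ref{thm:main} holds for all $q$ therefore lies between $1/4$ and $1/\sqrt8$.

\subsection{The choice of the mean}

Without subsampling, a schedule is equivalent to constant noise at the harmonic mean of its variances. One might hope to replace the arithmetic mean in Thm.~\ref{thm:main} by a smaller one. For the comparison of both directed curves this is impossible at every $q<1$, since the total variance can be read off from $\delta_{Y/X}$.

\begin{thm}\label{thm:converse}
Let $\veps_0=-k\log(1-q)$. For every schedule $\bv$,
\begin{equation}\label{eq:endpoint}
\lim_{u\downarrow0}\frac{\log\delta_{Y/X}(\veps_0-u;\bv)}{(\log u)^2}=-\frac12\sum_{i=1}^kv_i .
\end{equation}
Consequently, if $\bv\in[\frac18,\infty)^k$, then both curves of a constant schedule $v\mathbf 1$ lie below those of $\bv$ for all $\veps\ge0$ if and only if $v\ge\frac1k\sum_iv_i$.
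\end{thm}

\subsection{Varying sampling rates}

The analogous question for the sampling rates is easier, and it has a different answer.

\begin{thm}\label{thm:rates}
Let all $k$ steps have the same variance. The curve $\delta_{X/Y}$ for the constant rate $q$ lies below the curve for the rates $q_1,\dots,q_k$ at every $\veps\in\mathbb R$ if and only if $q\le(q_1\cdots q_k)^{1/k}$.
\end{thm}

Thus a constant rate is not uniformly optimal for a given expected amount of computation $\sum_iq_i$.

\section{Approximation for varying mechanisms}\label{sec:rounding}

The accountant of~\cite{kjh} needs one FFT for each distinct noise level. This number can be reduced by placing the noise levels into buckets, as in~\cite{kth}. Consider the grid $\beta_j=\beta_0(1+\rho)^j$ with $\beta_0\ge\frac18$, and a schedule $\bv$ that is covered by $m$ buckets $[\beta_j,\beta_{j+1})$. Monotonicity alone gives a valid bound by rounding every variance down, which costs a factor of up to $1+\rho$ in the noise.

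Thm.~\ref{thm:main} allows us to preserve the total variance of each bucket. Let $\bv^{\rm av}$ be the schedule in which each entry is replaced by the mean of its bucket. Let $\bv^{\rm sp}$ be obtained by pushing pairs of entries of a bucket apart, keeping their sum fixed, until all but at most one of them are at its endpoints. These schedules have at most $m$ and $2m+1$ distinct entries, respectively.

\begin{thm}\label{thm:rounding}
For all $\veps\ge0$,
$$
\delta(\veps;\bv^{\rm av})\le\delta(\veps;\bv)\le\delta(\veps;\bv^{\rm sp}).
$$
Moreover, there is an absolute constant $C$ with the following property. If $0<\eta\le\frac12$, $\Lambda=\log(k/\eta)$ and $\rho\le1/(C\Lambda)$, then
$$
\delta\big(\veps;(1+C\rho^2\Lambda)\,\bv^{\rm sp}\big)\le\delta(\veps;\bv^{\rm av})+\eta .
$$
\end{thm}

Up to the additive error $\eta$, the upper bound thus costs a factor $1+C\rho^2\Lambda$ in the noise. A factor $1+\gamma$ is reached with $O\big(1+(\sqrt{\Lambda/\gamma}+\Lambda)\log(v_{\max}/v_{\min})\big)$ FFTs. Rounding down needs of the order of $\gamma^{-1}\log(v_{\max}/v_{\min})$ buckets for the same guarantee.

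\section{Conclusions}

We have shown that evening out the noise variances of DP-SGD improves the whole tight privacy curve when all variances are at least $1/8$, and that this threshold is correct within a factor of two. Its exact value is open. Our results concern privacy at a given total variance, and they do not exclude gains in accuracy from varying noise when some steps affect the final model more than others. For such weighted budgets it would be useful to know whether the set of schedules that satisfy a given $(\veps,\delta)$-guarantee is convex above some noise threshold. We have not been able to prove this.

\appendix

\section{Proofs for Sections~\ref{sec:pld} and~\ref{sec:method}}

\subsection{Formulas and regularity}\label{app:formulas}

Put $\Sigma=U+V$ and $G=(U^2+V^2)/2$. Multiplying out the Gaussian densities gives
$$
\cW(t)=\frac{\tau^2}{2\pi}\,\ee^{-\tau t^2}\,\E\big[(U-V)\ee^{\tau(\Sigma t-G)}\big]>0 ,
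$$
so $a=\cW/(f_Xf_Y)>0$. We also have
\begin{equation}\label{eq:L}
\cL(t)=\log\E\,\ee^{\tau(Ut-U^2/2)}-\log\E\,\ee^{\tau(Vt-V^2/2)} .
\end{equation}
As $t\to\infty$, the first expectation tends to infinity (or equals $1$ if $U=0$) and the second tends to $\mathbb P(V=0)$. The case $t\to-\infty$ is symmetric. Hence the range of $\cL$ is independent of $v$.

Let $\E_*$ be the expectation after reweighting $(U,V)$ in proportion to $(U-V)\ee^{\tau(\Sigma t-G)}$. Put $n=\E_*\Sigma$ and $\Omega=4\E_*G-n^2$. Then $\partial_v\log\cW=-2\tau+\tau^2(t^2-nt+\E_*G)$, and \eqref{eq:defs} becomes
\begin{equation}\label{eq:general}
x=\tau t-\frac\tau2n,\qquad x'=\tau-\frac{\tau^2}2\mathrm{Var}_*\Sigma,\qquad w=\tau-\frac{\tau^2}8\Omega .
\end{equation}
For Poisson subsampling the reweighted law is concentrated at $(U,V)=(1,0)$, which gives \eqref{eq:poisson}.

The following bounds hold locally uniformly in $v$. The functions $a,b,x',w$ are bounded, and
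$$
|x|+|\cL|\le C(1+|t|),\qquad 1/a\le C\ee^{C|t|},\qquad f_X+f_Y\le C\ee^{-t^2/C}.
$$
Therefore $\omega_v$, multiplied by any polynomial in $a,b,x,x',w$, is $O(\ee^{-t^2/C'})$ and hence also $O(\ee^{-s^2/C''})$. This justifies the differentiations under the integral sign below. At each end of the interval of integration in $\langle\cdot\rangle$, at least one of $|t_1|$ and $|t_2|$ tends to infinity. Integration by parts in $s$ thus produces no boundary terms. If that interval is empty, all brackets are zero.

\subsection{Proof of Lemma~\ref{lem:derivative}}

If $\veps$ is outside the range of $\cL$, then $\delta_{X/Y}(\veps;v)$ equals $0$ or $1-\ee^\veps$ for all $v$. Otherwise it equals $\int_{t}^\infty(f_X-\ee^\veps f_Y)$ with $t=\cL^{-1}(\veps)$, and the integrand vanishes at $t$. Both densities satisfy the heat equation $\partial_vf=\frac12f''$, so
$$
\partial_v\delta_{X/Y}(\veps;v)=-\tfrac12\big(f_X'-\ee^\veps f_Y'\big)(t)=-\tfrac12a(t)f_X(t)=-\tfrac12(a^2\omega_v)(\veps).
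$$
This function is nonpositive, continuous in $(\veps,v)$ and bounded locally uniformly in $v$. The claim for schedules follows from \eqref{eq:chain} and \eqref{eq:dual}.\qed

\subsection{Proof of Lemma~\ref{lem:identity}}

\textbf{Derivatives at a fixed loss.} By the heat equation,
$$
\partial_v\cL=\frac{f_X''}{2f_X}-\frac{f_Y''}{2f_Y}=\frac{\cW'}{2f_Xf_Y}=-xa .
$$
The derivative in $v$ at fixed $s=\cL(t)$ is therefore $D_v=\partial_v+x\partial_t$. Differentiating the last display in $t$ gives $D_va=-x'a$. By \eqref{eq:defs}, $D_v\log\cW=-x^2-2w$. Since $\omega_v=\ee^{s/2}\cW^{1/2}a^{-3/2}$, we get
$$
D_v\log\omega_v=-\tfrac12x^2+\tfrac32x'-w .
$$
It follows that
\begin{equation}\label{eq:raw}
\frac{{\rm d}H}{{\rm d}h}=\Big\langle2a_1^2x_1'+2a_2^2x_2'+(a_1^2-a_2^2)\Big(\frac{x_1^2-x_2^2}2-\frac32(x_1'-x_2')+w_1-w_2\Big)\Big\rangle .
\end{equation}

\textbf{Integration by parts.} Let $g=(x_1-x_2)(a_1+a_2)=2z(a_1+a_2)$. We have
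$$
(a_1-a_2)(x_1+x_2)=g-2(a_2x_1-a_1x_2),
$$
and multiplication by $g/2$ gives
\begin{equation}\label{eq:algebra}
\tfrac12(a_1^2-a_2^2)(x_1^2-x_2^2)=\tfrac12g^2-g\,(a_2x_1-a_1x_2).
\end{equation}
Consider the operator $\mathcal D=a_1a_2\,{\rm d}/{\rm d}s=a_2\partial_{t_1}-a_1\partial_{t_2}$ and the function
$$
M=a_1a_2\,\omega_{v_1}(s)\,\omega_{v_2}(\veps-s)=\ee^{\veps/2}\Big(\frac{\cW_1\cW_2}{a_1a_2}\Big)^{1/2}.
$$
Then $\mathcal D\log M=-a_2(x_1+b_1/2)+a_1(x_2+b_2/2)$. The equation $\int\frac{\rm d}{{\rm d}s}(gM)\dd s=0$ reads
$$
\langle g\,(a_2x_1-a_1x_2)\rangle=\big\langle\mathcal Dg-\tfrac12g\,(a_2b_1-a_1b_2)\big\rangle .
$$
Here $\mathcal Dg=(a_2x_1'+a_1x_2')(a_1+a_2)+2za_1a_2(b_1-b_2)$, so
\begin{equation}\label{eq:parts}
\langle g\,(a_2x_1-a_1x_2)\rangle=\big\langle(a_2x_1'+a_1x_2')(a_1+a_2)+z(a_1-a_2)(a_2b_1+a_1b_2)\big\rangle .
\end{equation}
Substitute \eqref{eq:algebra} and \eqref{eq:parts} into \eqref{eq:raw}. The coefficient of $x_1'$ becomes
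$$
2a_1^2-\tfrac32(a_1^2-a_2^2)-a_2(a_1+a_2)=\tfrac12(a_1-a_2)^2,
$$
and by symmetry so does that of $x_2'$. The other terms are those of \eqref{eq:Gamma}.\qed

\section{Proofs for Section~\ref{sec:sgm}}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\chi=p_1(1-p_2)+p_2(1-p_1)$. Since $p_1(1-p_2)=\ee^{2z}p_2(1-p_1)$, we have $p_1-p_2=\chi\tanh z$. By \eqref{eq:poisson}, $x_i'=\tau_i$ and $a_2b_1+a_1b_2=\tau_1\tau_2\chi$. Moreover,
$$
\tfrac12(\tau_1+\tau_2)(a_1-a_2)^2=\tau_1\tau_2(a_1-a_2)(p_1-p_2)+\tfrac12(\tau_1-\tau_2)(a_1^2-a_2^2).
$$
Hence $\Gamma=c\,(a_1^2-a_2^2)+\Pi$, where $c=w_1-w_2+\frac12(\tau_1-\tau_2)$ depends only on the variances and
\begin{equation}\label{eq:Pi}
\Pi=2z^2(a_1+a_2)^2-\tau_1\tau_2\,\chi\,(a_1-a_2)(z-\tanh z).
\end{equation}
By Lemma~\ref{lem:criterion}, the two inequalities of the theorem follow once we show that $\Pi\ge0$ for $\tau_1,\tau_2\le8$.

The expression $\Pi$ is symmetric in the two indices and vanishes at $z=0$. We may thus assume $z>0$, without any ordering of $\tau_1$ and $\tau_2$. If $a_1\le a_2$, then $\Pi>0$. Otherwise $r=p_2/p_1$ and $u=a_2/a_1$ both lie in $(0,1)$, and we write
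$$
\frac{\Pi}{(a_1+a_2)^2}=2z^2-J\,(z-\tanh z),\qquad J=\frac{\tau_1\tau_2\,\chi\,(a_1-a_2)}{(a_1+a_2)^2}.
$$
From $\chi\le p_1(1+r)$ and $\tau_2=\tau_1u/r$ we obtain
$$
J\le\tau_2(1+r)\frac{1-u}{(1+u)^2}\le8(1+r)\min\Big\{1,\frac ur\Big\}\frac{1-u}{(1+u)^2}.
$$
On $(0,1)$ the function $(1-u)/(1+u)^2$ decreases. The function $u(1-u)/(1+u)^2$ increases up to $u=\frac13$, where it attains its maximum $\frac18$. Therefore, if $u\ge r$ or $r\le\frac13$,
$$
J\le8\,\frac{1-r}{1+r}=8\,\frac{p_1-p_2}{p_1+p_2}\le8\tanh z .
$$
In the remaining case $J\le(1+r)/r<4$. The claim now follows from
$$
2z^2-8\tanh z\,(z-\tanh z)=2(z-2\tanh z)^2\ge0
$$
and from $z-\tanh z=\int_0^z\tanh^2<z^2/2$.

\textbf{Strict inequality.} The argument shows that $\Pi>0$ except at the three solutions of $z=2\tanh z$. Since $z$ is strictly increasing in $s$, we have $\langle\Pi\rangle>0$ whenever $\veps>2\log(1-q)$, and then $H(h)>0$ for $h>0$. The total loss of the other $k-2$ steps has essential infimum $(k-2)\log(1-q)$. By \eqref{eq:chain}, a nontrivial transfer therefore strictly decreases $\delta_{X/Y}(\veps)$ for all $\veps>k\log(1-q)$. By \eqref{eq:dual}, it strictly decreases $\delta_{Y/X}(\veps)$ for $\veps<-k\log(1-q)$, and for the remaining $\veps$ this curve is zero. So the maximum of the two curves decreases strictly at every $\veps\ge0$.\qed

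\subsection{Proof of Theorem~\ref{thm:mixture}}

After rescaling we may assume that $D=1$ and $\tau_2\le\tau_1\le\frac14$. We regard $n$, $\Omega$ and $p=a/\tau$ as functions of the independent variables $\theta=\tau t$ and $\tau$.

\textbf{Bounds for derivatives.} The derivatives of an expectation $\E_*$ in $\theta$ and $\tau$ are covariances with $\Sigma\in[-1,1]$ and with $-G\in[-1,0]$. The absolute value of a covariance is at most a quarter of the product of the two ranges. Using also $\Sigma^2\le4G$, we find
\begin{gather*}
|n|\le1,\qquad|\partial_\theta n|\le1,\qquad|\partial_\tau n|\le\tfrac12,\\
|\Omega-2|\le2,\qquad|\partial_\theta\Omega|\le4,\qquad|\partial_\tau\Omega|\le2 .
\end{gather*}
By \eqref{eq:L}, $p$ is the sum of the posterior means of $U$ and $-V$. Every random variable $B\in[0,1]$ satisfies $0\le\mathrm{Cov}(B,B^j)\le\E B$ for $j=1,2$. Hence
$$
|\partial_\theta\log p|\le1,\qquad|\partial_\tau\log p|\le\tfrac12 .
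$$
In particular $|b|\le\tau$, and \eqref{eq:general} gives $x'\ge\frac78\tau$.

\textbf{The distance between the two steps.} Put
$$
y=\frac{a_1-a_2}{a_1+a_2},\qquad\Delta=|\theta_1-\theta_2|,\qquad\kappa=1-\frac{\tau_2}{\tau_1},\qquad\bar\tau=\frac{\tau_1+\tau_2}2,
$$
so that $\tau_1-\tau_2\le\kappa/4$. From $2z=\theta_1-\theta_2-\frac12(\tau_1n_1-\tau_2n_2)$ we get
$$
\Delta\le2|z|+\tfrac18\big(\Delta+\tfrac98\kappa\big),\qquad\text{and so}\qquad\Delta\le\tfrac73|z|+\tfrac16\kappa .
$$
Next, $y=\tanh\big(\frac12\log\frac{\tau_1}{\tau_2}+\frac12\log\frac{p_1}{p_2}\big)$ and $\tanh\big(\frac12\log\frac{\tau_1}{\tau_2}\big)\ge\kappa/2$. As $\tanh$ is $1$-Lipschitz, $\kappa\le2|y|+\Delta+\kappa/8$. Together these inequalities yield
\begin{equation}\label{eq:distance}
\kappa\le3|y|+4|z|,\qquad\Delta\le\tfrac12|y|+3|z| .
\end{equation}

\textbf{The criterion.} Let $c=\tau_1-\tau_2-\frac14(\tau_1^2-\tau_2^2)$. We have $\tau_1^2-\tau_2^2\le\bar\tau\kappa/2$ and $\tau_2^2\le\bar\tau/4$. By \eqref{eq:general} and \eqref{eq:distance},
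\begin{align*}
|w_1-w_2-c|&=\tfrac18\big|\tau_1^2(\Omega_1-2)-\tau_2^2(\Omega_2-2)\big|\\
&\le\tfrac18\big(2(\tau_1^2-\tau_2^2)+\tau_2^2(4\Delta+\tfrac12\kappa)\big)\\
&\le\tfrac18\bar\tau\big(\tfrac98\kappa+\Delta\big)\le\bar\tau\big(\tfrac12|y|+|z|\big).
\end{align*}
Since $|b_i|\le2\bar\tau$, formula \eqref{eq:Gamma} now gives
$$
\frac{\Gamma-c\,(a_1^2-a_2^2)}{(a_1+a_2)^2}\ge2z^2-3\bar\tau|zy|+\tfrac38\bar\tau y^2 .
$$
This quadratic form is nonnegative because $9\bar\tau^2\le3\bar\tau$. Lemma~\ref{lem:criterion} completes the proof.\qed

\section{Proofs for Section~\ref{sec:sharp}}

\subsection{Proof of Theorem~\ref{thm:fail}}

Take $\veps=0$, where the two directed curves agree. At $h=0$ the function $\delta(0;v-h,v+h)$ has first derivative zero and second derivative $\frac12\langle\Pi\rangle$, with $\Pi$ as in \eqref{eq:Pi}. We show that $\langle\Pi\rangle<0$ for $v=\frac1{16}$ and small $q$. By continuity the same then holds for a slightly larger $v$. The theorem follows by choosing a small $h>0$ and using continuity in $\veps$.

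\textbf{The limit $q\to0$.} Write $x_{1,2}=\mu\pm z$ and use $z\in\mathbb R$ as the integration variable. We have $\mathcal Dz=\tau^2(p_1+p_2)/2$, and at $\veps=0$ the function $M$ equals $f_Y(t_1)f_Y(t_2)$. Thus
$$
\langle\Pi\rangle=C_v\int_{\mathbb R}\frac{\Pi}{p_1+p_2}\,\ee^{-v(\mu^2+z^2)-\mu}\dd z,
$$
where $C_v>0$ does not depend on $q$. The constraint $\cL_1+\cL_2=0$ reads
$$
2(1-q)\ee^\mu\cosh z+q\ee^{2\mu}=2-q .
$$
For $q\le\frac12$ it implies $\frac34\le\ee^\mu\cosh z\le\frac32$ and $p_1+p_2\le6q$. After division by $q$, the integrand is therefore bounded by a constant times $(1+z^2)\ee^{-vz^2}\cosh z$.

Put $T=\tanh z$ and $\lambda=\log\cosh z$. As $q\to0$ we have $\mu\to-\lambda$, $p_{1,2}/q\to1\pm T$ and $\chi/q\to2$. By dominated convergence, for $v=\frac1{16}$ the ratio $\langle\Pi\rangle/q$ tends to a positive multiple of
$$
I=\int_0^\infty\Big(\frac{z^2}8-T(z-T)\Big)A(z)\dd z,\qquad A(z)=\ee^{-(\lambda^2+z^2)/16}\cosh z .
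$$

\textbf{The sign of $I$.} Let $\psi=(3T-z)/2$ and $\zeta=z-\lambda T$. Then $A'/A=T-z/4+\zeta/8$ and $\psi'=1-\frac32T^2$, which gives
$$
\frac{(\psi A)'}{A}-\Big(\frac{z^2}8-T(z-T)\Big)=1-T^2+\frac{z(2T-\zeta)+3\zeta T}{16}.
$$
For $z\ge0$ we have $0\le z-\lambda\le\log2$, and $z(1-T)\le T$ because $T/(1-T)=(\ee^{2z}-1)/2$. Hence $\zeta=z(1-T)+(z-\lambda)T$ lies in $[0,2T]$, and the right hand side is positive. Therefore $I<\int_0^\infty(\psi A)'\dd z=0$.\qed

\subsection{Proof of Theorem~\ref{thm:converse}}

Under $f_Y$ the variables $x_i\sim\mathcal N(-\tau_i/2,\tau_i)$ are independent. Put $S_i=\log\big(1+\frac q{1-q}\ee^{x_i}\big)>0$. Then
$$
\delta_{Y/X}(\veps_0-u;\bv)=\E\max\big\{1-\ee^{S_1+\dots+S_k-u},0\big\},
$$
and hence
$$
(1-\ee^{-u/2})\prod_i\mathbb P\Big(S_i<\frac u{2k}\Big)\le\delta_{Y/X}(\veps_0-u;\bv)\le\prod_i\mathbb P(S_i<u).
$$
Each of these events has the form $x_i<\log u+O(1)$ as $u\downarrow0$. Its probability is $\exp\big(-(\frac12v_i+o(1))(\log u)^2\big)$, which proves \eqref{eq:endpoint}. The condition $kv\ge\sum_iv_i$ is necessary by \eqref{eq:endpoint}. It is sufficient by Thm.~\ref{thm:main} and Lemma~\ref{lem:derivative}.\qed

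\subsection{Proof of Theorem~\ref{thm:rates}}

Under $f_Y$ the likelihood ratios are $R_i=1+q_iZ_i$, where the variables $Z_i=\ee^{x_i}-1$ are i.i.d.\ with mean zero. For two steps let $F=\E\max\{R_1R_2-\ee^\veps,0\}$, and let $B$ be the indicator of $R_1R_2>\ee^\veps$. Then
$$
q_1\partial_{q_1}F-q_2\partial_{q_2}F=\E[B(R_1-R_2)]=(q_1-q_2)\E[BZ_1]+q_2\E[B(Z_1-Z_2)].
$$
Suppose that $q_1\ge q_2$. The first term is nonnegative since $B$ is nondecreasing in $Z_1$. Exchanging $Z_1$ and $Z_2$ decreases $R_1R_2$ by $(q_1-q_2)(Z_1-Z_2)$, so the second term is nonnegative by symmetrisation. By \eqref{eq:chain}, the curve is thus Schur-convex in $(\log q_1,\dots,\log q_k)$. It is also nondecreasing in each rate, because $\partial_{q_1}F=\E[BR_2Z_1]\ge0$. This proves sufficiency.

For an integer $\alpha\ge2$ and rate $q$,
$$
\E R^\alpha=\sum_{j=0}^\alpha\binom\alpha j(1-q)^{\alpha-j}q^j\ee^{\tau j(j-1)/2}.
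$$
The ratio of this sum to its last term lies between $1$ and $(1+q^{-1}\ee^{-\tau(\alpha-1)/2})^\alpha$, and so it tends to $1$ as $\alpha\to\infty$. By \eqref{eq:renyi}, the ordering of the curves implies $q^{k\alpha}\le(1+o(1))(q_1\cdots q_k)^\alpha$. This proves necessity.\qed

\section{Error estimate for the rounding}

We prove Thm.~\ref{thm:rounding}. Its first claim follows from Thm.~\ref{thm:main}, since $\bv^{\rm av}\prec\bv\prec\bv^{\rm sp}$. For the second claim fix $\veps$, let $F$ be either of the directed curves as a function of the schedule, and put $g_i=-\partial F/\partial v_i\ge0$. All constants below are absolute. By taking $C$ large we may assume that $\rho\le1$ and $\rho\Lambda\le1$.

\textbf{Two entries in one bucket.} Let $\phi_v$ be the density of $x$ under $f_X$ for the curve $\delta_{X/Y}$, and under $f_Y$ for $\delta_{Y/X}$. As functions of $x$, neither $\cL$ nor $p$ depends on $v$. Fix indices $i\ne l$. Lemma~\ref{lem:derivative}, \eqref{eq:chain} and \eqref{eq:dual} give $g_i=K(v_i,v_l)$ and $g_l=K(v_l,v_i)$, where
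$$
K(v,v^*)=\frac1{2v^2}\,\E\int p(x)\,\phi_v(x)\,\phi_{v^*}(x^*)\dd x^* .
$$
Here $x$ solves $\cL(x)+\cL(x^*)=S$, and the integrand is zero if there is no solution. The expectation is over the level $S$, whose law depends only on $\veps$ and on the other $k-2$ steps.

For $v\ge\frac18$ the explicit form of the densities gives
$$
|v\,\partial_v\log\phi_v(x)|=\Big|\frac12+\frac1{8v}-\frac{vx^2}2\Big|\le\frac32+\frac{vx^2}2,\qquad
\phi_v(x)\le C_0\sqrt v\,\ee^{-vx^2/4}.
$$
Considering the cases $vx^2\le8\Lambda$ and $vx^2>8\Lambda$ separately, we get
$$
|v\,\partial_v\phi_v(x)|\le C_1\big(\Lambda\phi_v(x)+\ee^{-\Lambda}\sqrt v\,\ee^{-vx^2/16}\big).
$$
Let $\beta\ge\frac18$ and $v,v^*\in[\beta,3\beta]$. Using $p\le1$ and $\phi_v\le C_0\sqrt v$ in the terms that contain $\ee^{-\Lambda}$, we obtain $\beta|\nabla K|\le C_2(\Lambda K+\ee^{-\Lambda}/\beta)$. Suppose that $v_i,v_l\in[\beta,3\beta]$ and $|v_i-v_l|\le\rho\beta$. Gr\"onwall's inequality on the segment from $(v_i,v_l)$ to $(v_l,v_i)$ then shows that
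\begin{equation}\label{eq:gronwall}
|g_i-g_l|\le C_3\rho\,\big(\Lambda g_i+\ee^{-\Lambda}/\beta\big).
\end{equation}

\textbf{Interpolation.} Let $I_j$ be the set of indices in the $j$th bucket, and put $\xi_i=v_i^{\rm sp}-v_i^{\rm av}$. Then $\sum_{i\in I_j}\xi_i=0$, and $|\xi_i|\le\rho\beta_j$ for $i\in I_j$. Let $\gamma=C_3\rho^2\Lambda$. We choose $C\ge C_3$ so large that $\gamma\le1$ and $C_3\rho^2\le1$. Consider the path
$$
v_i(\lambda)=v_i^{\rm av}+\lambda(\xi_i+\gamma\beta_j),\qquad i\in I_j,\quad0\le\lambda\le1 .
$$
Along this path the entries in $I_j$ stay in $[\beta_j,3\beta_j]$ and differ by at most $\rho\beta_j$. For any fixed $l\in I_j$, \eqref{eq:gronwall} gives
$$
\Big|\sum_{i\in I_j}\xi_ig_i\Big|=\Big|\sum_{i\in I_j}\xi_i(g_i-g_l)\Big|\le\gamma\beta_j\sum_{i\in I_j}g_i+|I_j|\,\ee^{-\Lambda}.
$$
Consequently
$$
\frac{\rm d}{{\rm d}\lambda}F(\bv(\lambda))=-\sum_j\sum_{i\in I_j}(\xi_i+\gamma\beta_j)g_i\le k\ee^{-\Lambda}=\eta .
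$$
Thus $F(\bv(1))\le F(\bv^{\rm av})+\eta$. Since $\bv(1)\le(1+C\rho^2\Lambda)\bv^{\rm sp}$ entrywise, the claim follows from the monotonicity in Lemma~\ref{lem:derivative}.\qed

\end{document}
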